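# The Tightest Purse: Gradient Descent Is the Least Exploitable Separable FTRL in Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A clairvoyant optimizer can earn more than the game value against a Follow-the-Regularized-Leader (FTRL) learner. We ask which regularizer concedes the least. Consider an $m\times m$ zero-sum game with i.i.d. $\mathrm{Unif}[-1,1]$ payoffs, played for $T\gg m$ rounds. We prove that the optimizer's best surplus, minimized over all separable regularizers and constant step sizes, is
$$(1+o(1))\sqrt{(\pi-1)T/6}$$
with high probability. The Euclidean regularizer attains this value and is the unique minimizer in the scaling limit, even if its competitors are tailored to the realized matrix. It remains optimal at every aspect ratio. Hedge concedes at least $35\%$ more in square games, and every fixed steep regularizer does so in infinitely many dimensions. This factor is unbounded as the learner's action set grows relative to the optimizer's.

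## 1 Introduction

Regularizers are usually ranked by worst-case regret. With $m$ actions, entropy gives Hedge and regret $O(\sqrt{T\log m})$. The Euclidean regularizer gives lazy projected gradient descent, whose standard guarantee is only $O(\sqrt{Tm})$.

A second line of work judges a learner by what an informed opponent can take from her [BMSW18, DSS19, ADD24]. In a zero-sum game this is the *surplus*: the opponent's total payoff minus $T$ times the value.

**Two leaks.** Su and Vlatakis-Gkaragkounis [SV26a] showed that separable FTRL with step size $\eta$ leaks surplus in two ways. A fixed strategy collects order $1/\eta$ while the learner discards bad actions. An alternating strategy collects order $\eta T$ in random games. In their experiments, the Euclidean regularizer does better than entropy on the first leak and worse on the second. Since changing the step size trades one leak for the other, this leaves a basic question:

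> *Once every regularizer gets its best step size, and the optimizer his best plan, which regularizer concedes the least?*

The two leaks balance at order $\sqrt T$, so the question concerns leading constants. The bounds of [SV26a] are too far apart to decide it. Their alternating bound for $n\times m$ games carries a factor $(nm)^{-6}$, and their ceiling for arbitrary play is the regret bound.

### 1.1 Our Contributions

**1. The optimal regularizer.** In the random-game model of [SV26a], we compute the surplus of gradient descent against the best of all optimizer sequences. It is a dimension-free multiple of $\sqrt T$, and no separable regularizer does better (Theorem 4.1).

**2. The two-level trap.** The lower bound uses a new optimizer strategy. It parks the learner's best responses at two chosen probability levels, shakes her scores there, and undoes the parking at no net cost. The learner therefore pays for the *concave envelope* of her inverse curvature. This reduces the search over all kernels to a one-parameter family joining the Euclidean kernel to entropy (Proposition 4.3).

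**3. The price of steepness.** Hedge loses an explicit constant factor. Every fixed steep kernel loses at least this factor in infinitely many dimensions, and Tsallis kernels lose an unbounded one (Theorem 4.4).

Appendix B discusses earlier work and the techniques we borrow.

## 2 Preliminaries

The game is a matrix $A\in\mathbb R^{n\times m}$ with value $\mathrm{Val}$ and optimal strategies $x^\star\in\Delta^n$, $y^\star\in\Delta^m$. Put $\bar A=A-\mathrm{Val}\cdot\mathbf 1\mathbf 1^\top$. The learner's gaps are $\delta=\bar A^\top x^\star\ge0$, and her best responses are $J=\{j:\delta_j=0\}$.

Unmarked norms are Euclidean. We write $\mathrm{law}(v)$ for the empirical distribution of the coordinates of $v$, and $W_2$ for the quadratic Wasserstein distance.

**▶ The Learner.** A *kernel* is a continuous, strictly convex $\theta:[0,1]\to\mathbb R$ that is differentiable on $(0,1]$. It is *steep* if $\theta'(0^+)=-\infty$. The learner runs FTRL with regularizer $\eta^{-1}\sum_j\theta(y_j)$. Up to an additive constant, this equals
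$$h(y)=\frac{\sqrt T}{m}\sum_j\vartheta_m(my_j),\qquad \vartheta_m(u)=\frac{m}{\eta\sqrt T}\Big[\theta\big(\tfrac um\big)-\theta\big(\tfrac1m\big)-\theta'\big(\tfrac1m\big)\tfrac{u-1}m\Big].$$
The *rescaled kernel* $\vartheta_m$ is nonnegative and vanishes at $1$. Define
$$\Psi(L)=\min_{y\in\Delta^m}\{\langle L,y\rangle+h(y)\},$$
and let $Q(L)$ be the minimizer. The KKT conditions give
$$mQ(L)_j=\phi_m(\lambda-L_j/\sqrt T),\tag{1}$$
where $\phi_m$ is the inverse of $\vartheta_m'$ truncated to $[0,m]$ and $\lambda$ is a normalizing scalar. With $N_t=\sum_{t'<t}x_{t'}$ and $L_t=\bar A^\top N_t$, the learner plays $y_t=Q(L_t)$. Using $A$ in place of $\bar A$ gives the same play.

**▶ The Optimizer.** He knows $A$, $\theta$ and $\eta$, and obtains
$$\mathrm{Sur}=\max_{x_0,\dots,x_{T-1}\in\Delta^n}\ \sum_{t<T}x_t^\top\bar Ay_t\ \ge 0.$$

**▶ The Game.** Throughout, $m\to\infty$, $n/m\to\alpha\in(0,\infty)$ and $T/m\to\infty$. The entries are i.i.d. uniform on $[-\sqrt3,\sqrt3]$, so they have variance one. For $\mathrm{Unif}[-1,1]$ entries, divide surpluses by $\sqrt3$ and multiply step sizes by $\sqrt3$.

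Let $g$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $M_0=\Phi$ and $M_k(s)=\mathbb E(g+s)_+^k$ for $k\geq 1$. Let $(s,r)$ solve
$$M_0(s)=\alpha M_0(r),\qquad M_2(s)M_2(r)=M_0(s)M_0(r).\tag{2}$$
There is exactly one solution. Indeed, $M_2/M_0$ increases from $0$ to $\infty$, so the second equation makes $r$ a decreasing bijection of $s$. Along this curve, $M_0(s)/M_0(r)$ increases from $0$ to $\infty$. Set
$$\rho=\Phi(s),\qquad Y=\frac{(g+s)_+}{M_1(s)},\qquad X=\frac{(g+r)_+}{M_1(r)},$$
$$\chi_{\rm Euc}=\sqrt{\rho\operatorname{Var}Y},\qquad \chi_{\rm Ent}=\sqrt{2\,\mathbb E[Y\log Y]}.$$
The variables $Y$ and $X$ describe the coordinates of $my^\star$ and $nx^\star$.

For square games, $s=r=0$, $\rho=\frac12$ and $Y=\sqrt{2\pi}\,g_+$. Hence $\chi_{\rm Euc}^2=(\pi-1)/2$ and $\chi_{\rm Ent}^2=\log(4\pi)-\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant.

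## 3 Our Toolbox

### 3.1 The Potential Identity

The potential $\Psi$ is concave and coordinatewise nondecreasing, with $\nabla\Psi=Q$ and $\Psi(0)=0$. Telescoping gives the decomposition of [SV26a, Theorem 3.3].

**Lemma 3.1.** *Let $D_t=\Psi(L_t)+\langle y_t,L_{t+1}-L_t\rangle-\Psi(L_{t+1})\ge0$. The surplus of a sequence equals $\Psi(L_T)+\sum_tD_t$. Any stretch of rounds earns at least the increase of $\Psi$ over that stretch.*

### 3.2 Typical Games

**Definition.** A sequence of matrices with entries in $[-\sqrt3,\sqrt3]$ is *typical* if there is a constant $C$, and for every $\varepsilon>0$ a $\gamma>0$, such that the following hold for all large $m$.

- **(T1)** The matrices $A$ and $(A_{ij}^2-1)_{ij}$ have operator norm at most $C\sqrt m$.
- **(T2)** If $d\in\mathbb R^n$, $G\subseteq[m]$ and $|G|\ge|\operatorname{supp}d|+\varepsilon m$, then $\|(A^\top d-\lambda\mathbf 1)_G\|\ge\gamma\sqrt m\,\|d\|$ for every $\lambda\in\mathbb R$.
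- **(T3)** If $y\in\Delta^m$ and $\|(\bar Ay)_+\|_1\le\gamma\sqrt m$, then $W_2(\mathrm{law}(my),Y)\le\varepsilon$. If $x\in\Delta^n$ and $\|(\bar A^\top x)_-\|_1\le\gamma\sqrt m$, then $W_2(\mathrm{law}(nx),X)\le\varepsilon$.

**Lemma 3.2.** *There are sets $\mathcal E_m$ with $\mathbb P(A\in\mathcal E_m)\to1$ such that every sequence $A_m\in\mathcal E_m$ is typical.*

The proof is in Appendix C. For the rest of the main text, the matrices form a fixed typical sequence.

**Lemma 3.3 (Few near-ties).** *Let $\bar x\in\Delta^n$ satisfy $\|(\bar A^\top\bar x)_-\|_1=o(\sqrt m)$. Then $\|\bar x\|=O(m^{-1/2})$. For every $\varepsilon>0$ there is $\gamma>0$ such that, for large $m$,*
$$\#\{j:|(A^\top p)_j-\lambda|\le\gamma/\sqrt m\}\le(\rho+\varepsilon)m$$
*for all $\lambda\in\mathbb R$ and all $0\le p\le\bar x$ with $\|p\|_1\ge\varepsilon$. Moreover, $|J|=(\rho+o(1))m$.*

*Proof.* By (T3), $\mathrm{law}(n\bar x)\to X$ in $W_2$, which gives the norm bound. Let $I$ index the $\lfloor\rho m\rfloor$ largest coordinates of $\bar x$. Since $\mathbb P(X>0)=\rho/\alpha$, we have $\|\bar x_{I^c}\|=o(m^{-1/2})$. Thus $\|A^\top p_{I^c}\|=o(1)$ and $\sqrt m\|p_I\|\ge\varepsilon/\sqrt\alpha-o(1)$.

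Suppose the displayed set $G$ is too large. Then (T2), with its constant $\gamma_0$, gives
$$\gamma+o(1)\ge\|(A^\top p_I-\lambda\mathbf 1)_G\|\ge\gamma_0\varepsilon/\sqrt\alpha-o(1),$$
which is false for small $\gamma$.

Taking $p=\bar x=x^\star$ bounds $|J|$ from above. The lower bound follows from $\operatorname{supp}y^\star\subseteq J$ and (T3). ∎

### 3.3 Shifted Entropies

For $b\in[0,1]$ define
$$\psi_b(u)=\int_1^u\frac{u-v}{1-b+b\rho v}\,dv,\qquad \chi_b=\sqrt{2\rho\,\mathbb E\psi_b(Y)}.$$
These kernels have affine inverse curvature. The endpoints are $\psi_0=(u-1)^2/2$ and $\psi_1=(u\log u-u+1)/\rho$, so $\chi_0=\chi_{\rm Euc}$ and $\chi_1=\chi_{\rm Ent}$.

**Lemma 3.4.** *For every $\alpha$ and every $b\in(0,1]$, we have $\chi_b>\chi_0$.*

This rests on a skewness inequality for truncated Gaussians, proved in Appendix D.

## 4 Main Results

**Theorem 4.1 (The least exploitable regularizer).** *Let $c_\star=\sqrt{\operatorname{Var}(Y)/\rho}$. The following hold along any typical sequence.*

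**(A)** *For $\theta(u)=u^2/2$ and $\eta=c/(m\sqrt T)$, with $c>0$ fixed,*
$$\frac{\mathrm{Sur}}{\sqrt T}\to\frac{\operatorname{Var}Y}{2c}+\frac{\rho c}2 .$$
*At $c=c_\star$ the limit is $\chi_{\rm Euc}$.*

**(B)** *For any kernels and step sizes, which may depend on $m$ and $A$, we have $\liminf\mathrm{Sur}/\sqrt T\ge\chi_{\rm Euc}$.*

**(C)** *If $\mathrm{Sur}/\sqrt T\to\chi_{\rm Euc}$, then $\vartheta_m(u)\to(u-1)^2/(2c_\star)$ locally uniformly on $(0,\infty)$.*

*In particular, for the random game, $\inf_{\theta,\eta}\mathrm{Sur}/\sqrt T\to\chi_{\rm Euc}$ in probability.*

### 4.1 The Euclidean Ceiling

**Proposition 4.2.** *In the setting of (A), $\limsup\mathrm{Sur}/\sqrt T\le\operatorname{Var}(Y)/(2c)+\rho c/2$.*

*Proof.* Here $h(y)=\|y-\mathbf 1/m\|^2/(2\eta)$. Fix an optimal sequence. Since $\bar Ay^\star\le0$, (T3) gives
$$\Psi(L_T)\le h(y^\star)=\Big(\frac{\operatorname{Var}Y}{2c}+o(1)\Big)\sqrt T .$$
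It remains to bound $\sum_tD_t$.

**Step 1: Only the support pays.** Let $S_t=\operatorname{supp}y_t$. Strong convexity and Jensen's inequality give
$$D_t\le\langle A^\top x_t,y_t-y_{t+1}\rangle-\frac{\|y_t-y_{t+1}\|^2}{2\eta}\le\frac\eta2\sum_ix_{t,i}\sum_{j\in S_t\cup S_{t+1}}A_{ij}^2 .\tag{3}$$
In particular, $D_t\le\frac32\eta m$. Since $\mathrm{Sur}\ge0$, it follows that $\Psi(L_T)\ge-\frac32c\sqrt T$.

**Step 2: Average play is nearly max-min.** Let $\bar x=N_T/T$ and $z=(\bar A^\top\bar x)_-$. If $z\ne0$, testing $\Psi(L_T)$ with $y=z/\|z\|_1$ gives
$$T\|z\|_1\|y\|^2\le\frac{\|y\|^2}{2\eta}+\frac32c\sqrt T .$$
As $\|y\|^2\ge1/m$, we get $\|z\|_1=O(m/\sqrt T)=o(\sqrt m)$. So Lemma 3.3 applies to $\bar x$. Fix a small $\varepsilon$ and the corresponding $\gamma$.

**Step 3: The support is small and stable.** Cut time into $K=\lceil\sqrt m\rceil$ blocks of length at most $2T/K$. Let $\Delta_k\ge0$ be the increment of $N_t$ over block $k$. Then
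$$\sum_k\|\Delta_k\|^2\le\|N_T\|^2=O(T^2/m).$$
Call a block *good* if it starts at a time $t\ge\varepsilon T$ and $\|\Delta_k\|^2\le T^2/(m\sqrt K)$. The other blocks contain at most $(\varepsilon+o(1))T$ rounds.

Take a good block starting at $t$. Let $G$ consist of the $\lceil(\rho+2\varepsilon)m\rceil$ columns with the smallest scores $(A^\top N_t)_j$. We claim that $|S_{t'}\setminus G|=o(m)$, uniformly over good blocks and times $t'$ in the block, endpoints included.

Put $\omega=\gamma T/(2\sqrt m)$. By (T1), $\|A^\top(N_{t'}-N_t)\|\le CTK^{-1/4}$. So only $o(m)$ scores move by more than $\omega$ between $t$ and $t'$. Also $y_{t',j}=\eta(\lambda-(A^\top N_{t'})_j)_+$ for some $\lambda$. So at most $1/(\eta\omega)=o(m)$ scores lie below $\lambda-\omega$ at time $t'$.

Suppose the score of some $j\in S_{t'}\setminus G$ moved by at most $\omega$. Then at time $t$ every score in $G$ is at most $\lambda+\omega$, and all but $o(m)$ of them are at least $\lambda-2\omega$. This contradicts Lemma 3.3 with $p=N_t/T$, and the claim follows.

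**Step 4: Summation.** By (3) and (T1), a good block contributes at most
$$\frac\eta2\Big[(|G|+o(m))\|\Delta_k\|_1+Cm\|\Delta_k\|\Big].$$
Moreover, $\sum_k\|\Delta_k\|=O(T\sqrt{K/m})=o(T)$. Adding the other blocks gives $\sum_tD_t\le\frac c2(\rho+5\varepsilon+o(1))\sqrt T$. Let $\varepsilon\to0$. ∎

### 4.2 The Two-Level Trap

A convex function has a second-order Taylor expansion at almost every point. We write $\vartheta''$ for its second derivative at such points, and set $\vartheta(0)=\vartheta(0^+)$.

**Proposition 4.3.** *Take arbitrary kernels and step sizes, and suppose that $\mathrm{Sur}/\sqrt T\to\bar\chi<\infty$ along a subsequence. Then $\vartheta_m$ converges locally uniformly on $(0,\infty)$ along a further subsequence. For every such limit $\vartheta$ there are $c>0$ and $b\in[0,1]$ with*
$$\bar\chi=\mathbb E\vartheta(Y)+\frac{\rho c}2,\qquad\vartheta''(u)\ge\frac1{c(1-b+b\rho u)}\quad\text{for a.e. }u>0.\tag{4}$$

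*Proof.* **Step 1: Cashing out.** Fix $\beta\in(0,\frac14)$ and let $\beta T\le T'\le T$. By the minimax theorem,
$$V(T'):=\max_{x\in\Delta^n}\Psi(T'\bar A^\top x)=\min_{y\in\Delta^m}\Big\{T'\max_i(\bar Ay)_i+h(y)\Big\}.$$
Playing $x^\star$ in the other $T-T'$ rounds shows that $V(T')\le\mathrm{Sur}$. Both terms on the right are nonnegative, so the minimizer has $\max_i(\bar Ay)_i=O(T^{-1/2})=o(m^{-1/2})$. By (T3), $\mathrm{law}(my)\to Y$. Also
$$\frac1m\sum_j\vartheta_m(my_j)\le \frac{V(T')}{\sqrt T}=O(1).$$

The variable $Y$ has mass on both sides of every $u>0$, and $\vartheta_m$ is monotone on each side of $1$. Hence the convex functions $\vartheta_m$ are locally bounded on $(0,\infty)$, uniformly in $m$, and so are their derivatives. This gives a convergent subsequence. Fix any such subsequence, with limit $\vartheta$.

Clipping $my_j$ to $[1/k,k]$ can only decrease $\vartheta_m(my_j)$. Letting $m\to\infty$ and then $k\to\infty$ yields
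$$V(T')\ge(\mathbb E\vartheta(Y)-o(1))\sqrt T.\tag{5}$$

**Step 2: Parking at two levels.** Fix $0<u_1<1/\rho<u_2$ at which $\vartheta''$ exists. Define $p_1,p_2>0$ by $p_1+p_2=\rho$ and $p_1u_1+p_2u_2=1$. Put $T_0=\lceil\beta T\rceil$ and
$$\Lambda=\sqrt T\big(\vartheta_m'(u_2)-\vartheta_m'(u_1)\big)=O(\sqrt T),\qquad\ell_1=\frac{p_2\Lambda}\rho,\qquad\ell_2=-\frac{p_1\Lambda}\rho.$$

Fix a small $\varepsilon$. By (T3) and Lemma 3.3, there is $\gamma>0$ with two properties. Some set $I$ of $|J|-\lceil\varepsilon m\rceil$ rows has $x_i^\star\ge\gamma/m$ throughout. At most $2\varepsilon m$ columns outside $J$ have $\delta_j\le\gamma/\sqrt m$.

Writing $\zeta=A^\top d$, consider the polytope of all $d\in\mathbb R^I$ satisfying
$$\sum_id_i=0,\qquad\sum_{j\in J}\zeta_j=0,\qquad|d_i|\le T_0x_i^\star\ \ (i\in I),$$
$$\ell_2\le\zeta_j\le\ell_1\ \ (j\in J),\qquad T_0\delta_j+\zeta_j\ge\ell_2\ \ (j\notin J).$$
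It contains $0$. Let $d$ be a vertex.

By (T2) with $G=J$, we have $\|d\|=O(\sqrt T)$. By (T1), $\|\zeta\|=O(\sqrt{mT})$. So only $O(m^2/T)=o(m)$ row constraints are tight. Similarly, all but $2\varepsilon m+o(m)$ columns outside $J$ are *far*, meaning
$$T_0\delta_j+\zeta_j\ge\frac{\gamma T_0}{2\sqrt m}\gg\sqrt T .$$

A vertex has at least $|I|-2$ tight inequalities. Hence the sets $G_k=\{j\in J:\zeta_j=\ell_k\}$, $k=1,2$, cover all but $3\varepsilon m+o(m)$ columns of $J$. The equation $\sum_J\zeta_j=0$ then forces $|G_k|=(p_k+O(\varepsilon))m$. Let $\varepsilon\to0$ slowly with $m$. We obtain $|G_k|=(p_k+o(1))m$, and all but $o(m)$ of the remaining columns are far.

Now take $t\in[T_0,T]$ and $y=Q(t\delta+\zeta)$. By (1), $my_j$ has a common value $u_k'$ on $G_k$. The value $u_2'$ is the largest coordinate of $my$, so $1\le u_2'=O(1)$. Far columns have $my_j=o(1)$, because $\vartheta_m'$ is locally bounded. Therefore $p_1u_1'+p_2u_2'=1+o(1)$.

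By the choice of $\Lambda$, a single value of $\lambda$ in (1) produces both $u_1$ and $u_2$. So $u_1'-u_1$ and $u_2'-u_2$ cannot have opposite signs. It follows that
$$u_k'\to u_k\quad\text{uniformly in }t\in[T_0,T].\tag{6}$$

**Step 3: A reversible shake.** Fix a small $\tau>0$. A *cycle* consists of $B=\lceil\tau T\rceil$ random rounds followed by $R=\lceil\beta B\rceil$ correcting rounds.

Start from $E_0=0\in\mathbb R^n$. In random round $l$, call row $i$ *free* if $E_{l,i}\le Rx_i^\star-1$. Let $f$ be the restriction of $x^\star$ to the free rows. Draw $i$ with probability $f_i/\|f\|_1$ and play
$$x=x^\star-f+\|f\|_1e_i ,$$
or play $x=x^\star$ if $f=0$. Set $E_{l+1}=E_l+x-x^\star$.

Then $(E_l)$ is a martingale with $E_l\le Rx^\star$. So $x^\star-E_B/R\in\Delta^n$, and playing it in the $R$ correcting rounds cancels the deviation exactly.

We have $\mathbb EE_{l,i}^2\le Bx_i^\star$. Apply Chebyshev's inequality to the rows with $x^\star_i\ge 2/R$ to get
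$$\mathbb E(1-\|f\|_1)\le\frac{2n}R+\frac{4nB}{R^2}=o(1).$$

Put $\xi_l=A^\top E_l$ and $Z=\xi_B/\sqrt T$. Let $\Pi_k$ be the orthogonal projection onto the zero-sum vectors supported on $G_k$. An increment of $\Pi_k\xi_l$ has conditional second moment
$$\|f\|_1\sum_if_i\|\Pi_kA^\top e_i\|^2-\|\Pi_kA^\top f\|^2 .$$
By (T1) and $\|x^\star\|=O(m^{-1/2})$, the last term is $O(1)$, and
$$\sum_ix_i^\star\|\Pi_kA^\top e_i\|^2=\sum_ix_i^\star\sum_{j\in G_k}A_{ij}^2-\frac1{|G_k|}\sum_ix_i^\star(A\mathbf 1_{G_k})_i^2=|G_k|+O(\sqrt m).$$
Since $\|\Pi_kA^\top e_i\|^2\le 3m$, replacing $f$ by $x^\star$ costs $o(m)$ in expectation. Hence $\mathbb E\|\Pi_kZ\|^2=(\tau p_k+o(1))m$.

Bounded increments also give $\mathbb EZ_j^4=O(\tau^2)$. Let $\tilde Z$ be $Z$ clipped coordinatewise to a fixed interval $[-a,a]$. Then $\mathbb E\|Z-\tilde Z\|^2=O_a(\tau^2m)$, so
$$\mathbb E\|\Pi_k\tilde Z\|^2\ge\big(1-O_a(\sqrt\tau)-o(1)\big)\tau p_km.\tag{7}$$

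**Step 4: The gain from one shake.** Define
$$F(t)=\Psi(t\delta+\zeta),\qquad\Gamma(t)=F(t)-\mathbb E\Psi(t\delta+\zeta+\xi_B)\ge0.$$
Choose any $w_k>0$ with $w_k\vartheta''(u_k)<1$. Choose $a$ so small that $2aw_k<u_1/2$ and
$$\vartheta(u_k+v)-\vartheta(u_k)\le\vartheta'(u_k)v+\frac{v^2}{2w_k}\qquad\text{for }|v|\le2aw_k,\ k=1,2 .$$

Let $y=Q(t\delta+\zeta)$ and $y'=y-\frac1m\sum_kw_k\Pi_k\tilde Z$. By (6), $y'\in\Delta^m$. The perturbation sums to zero on each $G_k$, where $t\delta+\zeta$ is constant. Testing $\Psi$ with $y'$, and using (6) and $\vartheta_m\to\vartheta$, gives
$$\Psi(t\delta+\zeta+\xi_B)\le F(t)+\langle\xi_B,y\rangle-\frac{\sqrt T}m\sum_kw_k\Big[\langle Z,\Pi_k\tilde Z\rangle-\tfrac12\|\Pi_k\tilde Z\|^2\Big]+o(\sqrt T).$$

Clipping is monotone and $1$-Lipschitz, so $\langle Z,\Pi_k\tilde Z\rangle\ge\|\Pi_k\tilde Z\|^2$. Take expectations and apply (7). Uniformly in $t\in[T_0,T]$,
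$$\Gamma(t)\ge\frac{\tau\sqrt T}2\big(p_1w_1+p_2w_2\big)\big(1-O_a(\sqrt\tau)-o(1)\big).\tag{8}$$

**Step 5: The full schedule.** Put $K=B+R$ and $t_\nu=2T_0+\nu K$. Let $H$ be maximal with $t_H\le T-2T_0$. The optimizer plays, in order:

1. $x^\star+d/T_0$ for $T_0$ rounds, then $x^\star$ for $T_0$ rounds;
2. $H$ independent cycles;
3. $x^\star-d/T_0$ for $T_0$ rounds;
4. the maximizer from Step 1 for the remaining $T'\ge T_0$ rounds.

His expected surplus is at most $\mathrm{Sur}$. By Lemma 3.1 and monotonicity, part 1 earns at least $F(t_0)$, and parts 3 and 4 together earn at least $V(T')-F(t_H)$. For the same reasons, the correcting rounds of cycle $\nu\in\{0,\dots,H-1\}$ earn at least $\Gamma(t_{\nu+1})$ in expectation.

In random round $l$ of cycle $\nu$, the score is $L=(t_\nu+l)\delta+\zeta+\xi_l$. The expected earning is
$$\mathbb E\langle\delta,Q(L)\rangle\ge\frac1K\,\mathbb E[\Psi(L+K\delta)-\Psi(L)].$$
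The law of $\xi_l$ is the same in every cycle, so the sum over $\nu$ telescopes. By monotonicity and Jensen's inequality for the martingale $(\xi_l)$, this sum is at least $[F(t_H)-\Gamma(t_H)-F(t_1)]/K$. Summing over the $B$ values of $l$ and collecting terms,
$$\mathrm{Sur}\ge V(T')+\sum_{\nu=1}^{H-1}\Gamma(t_\nu)-[F(t_1)-F(t_0)]-\frac RK[F(t_H)-F(t_1)].$$

On $[T_0,T]$, the function $F$ is concave and nondecreasing, with $\ell_2\le F\le\mathrm{Sur}$. So the last two terms are $O(\tau/\beta+\beta)\sqrt T$, with a constant independent of $\tau$ and $\beta$. Also $H\ge(T-4T_0)/K-1$. Insert (5) and (8), and let $m\to\infty$, $\tau\to0$ and $\beta\to0$, in this order:
$$\bar\chi\ge\mathbb E\vartheta(Y)+\tfrac12(p_1w_1+p_2w_2).\tag{9}$$

**Step 6: An affine majorant.** Define $c$ by the first equation of (4). By (9), $c>0$ and $\vartheta''(u_k)>0$. The function $w=1/\vartheta''$ satisfies $p_1w(u_1)+p_2w(u_2)\le\rho c$, that is,
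$$\frac{w(u_2)-c}{u_2-1/\rho}\le\frac{c-w(u_1)}{1/\rho-u_1}.$$
Let $bc\rho$ be the supremum of the left side over $u_2$. Then $w(u)\le c(1-b+b\rho u)$ almost everywhere. Positivity of $w$ near $0$ and near $\infty$ forces $b\in[0,1]$. ∎

**Proof of Theorem 4.1.** Consider any subsequence as in Proposition 4.3. The convex function $\vartheta$ has minimum $\vartheta(1)=0$, so integrating (4) twice gives $\vartheta\ge\psi_b/c$. With Lemma 3.4,
$$\bar\chi=\mathbb E\vartheta(Y)+\frac{\rho c}2\ \ge\ \frac{\mathbb E\psi_b(Y)}c+\frac{\rho c}2\ \ge\ \chi_b\ \ge\ \chi_{\rm Euc}.\tag{10}$$
This proves (B).

Equality throughout forces $b=0$, $c=c_\star$ and $\vartheta=\psi_0/c_\star$, since $Y$ has a positive density on $(0,\infty)$. This proves (C).

In (A), $\vartheta''\equiv1/c$. Letting $u\to0$ in (4) shows that the constant appearing there is at least this $c$. Hence Proposition 4.3 matches Proposition 4.2. The final assertion follows from Lemma 3.2. ∎

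### 4.3 The Price of Steepness

**Theorem 4.4.** *Take a typical sequence indexed by all large $m$, a fixed kernel $\theta$, and arbitrary step sizes.*

**(A)** *For Hedge, $\liminf\mathrm{Sur}/\sqrt T\ge\chi_{\rm Ent}$.*

**(B)** *For the Tsallis kernel with $q\in(0,1)$, $\mathrm{Sur}/\sqrt T\to\infty$.*

**(C)** *For every steep kernel, $\limsup\mathrm{Sur}/\sqrt T\ge\chi_{\rm Ent}$.*

In square games, $\chi_{\rm Ent}/\chi_{\rm Euc}>1.35$. In general $\chi_{\rm Euc}^2\le2$ by Appendix D, while Jensen's inequality gives $\chi_{\rm Ent}^2\ge2\log(1/\rho)\ge2\log(1/\alpha)$. So the ratio diverges as $\alpha\to0$.

*Proof.* For Hedge, a limit kernel has $\vartheta''=k/u$ for some $k$. Letting $u\to\infty$ in (4) gives $k\ge1/(\rho c)$. Thus $\vartheta\ge\psi_1/c$, and (A) follows as in (10).

For Tsallis, a limit kernel has $\vartheta''=ku^{q-2}$. This violates (4) at infinity, which proves (B).

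For (C), suppose that $\limsup\mathrm{Sur}/\sqrt T=\chi'<\chi_{\rm Ent}$. Let $\vartheta$ be any limit point of $(\vartheta_m)$. Let $\hat w$ be the infimum of the affine functions that dominate $1/\vartheta''$ almost everywhere. By (4), $\hat w$ is finite, positive and concave, and
$$\mathbb E\vartheta(Y)+\tfrac\rho2\hat w(1/\rho)\le\chi'.$$

Any supporting line of $\hat w$ at $1/\rho$ has the form $\hat w(1/\rho)(1-b+b\rho u)$ with $b\in[0,1]$. As in (10), $\chi_b\le\chi'$. By Fatou's lemma as $b\to1$, this forces $b\le1-\varepsilon$, where $\varepsilon>0$ does not depend on $\vartheta$.

Now suppose $\vartheta_{m_i}\to\vartheta$, and fix $k\ge1$. Any limit point along $\lceil m_i/k\rceil$ is a positive multiple of $\vartheta(k\,\cdot)$ plus an affine function. Here we use that $\theta$ is fixed and that all limit points are strictly convex. Applying the previous paragraph to these limits gives $u\hat w'(u)\le(1-\varepsilon)\hat w(u)$ for almost every $u\ge1/\rho$. Hence
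$$\vartheta''(u)\ge\frac{\rho}{2\chi'}(\rho u)^{\varepsilon-1}\qquad\text{for a.e. }u\ge1/\rho .$$

Write $\mathcal D_f(x)=[f(x)-2f(2x)+f(3x)]/x$. Uniformly over limit points, $\mathcal D_\vartheta(k)=\Omega(k^\varepsilon)$ as $k\to\infty$, while
$$0<\mathcal D_\vartheta(1)\le\vartheta(3)\le\chi'/\mathbb P(Y>3).$$
Choose a power of two $k$ with $\mathcal D_\vartheta(k)\ge3\mathcal D_\vartheta(1)$ for every limit point. By compactness, $\mathcal D_\theta(1/m)\le\frac12\mathcal D_\theta(k/m)$ for all large $m$. Therefore $\sum_{i\ge2}\mathcal D_\theta(2^{-i})<\infty$.

Convexity gives $3\mathcal D_\theta(x)\ge\theta'(8x/3)-\theta'(4x/3)$. Summing over $x=2^{-i}$ shows that $\theta'(0^+)>-\infty$, a contradiction. ∎

**Epilogue.** The optimizer can choose where the learner stands, so he charges her for the concave envelope of her sensitivity. In random games, her best separable defense is to be equally sensitive everywhere. It remains open which learner is best among all permutation-invariant regularizers, or when step sizes may vary over time.

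## Appendix A: Limitations

1. **Horizon.** The condition $T\gg m$ is necessary up to a logarithm. If $T\log m=o(m)$, a learner with a negligible step size concedes only $O(T\sqrt{\log m/m})=o(\sqrt T)$.

2. **Separability.** This hypothesis cannot be dropped. Let $h$ be Euclidean, take $\rho'\in(\rho,1)$ and $\varepsilon'\in(0,1)$, and put $h_0=(1/\rho'-1)/(2\eta m)$. The regularizer $\varepsilon'h+(1-\varepsilon')(h-h_0)_+$ is strongly convex and at most $h$. It plays as gradient descent whenever the latter uses at most $\rho'm$ actions. So the proof of Proposition 4.2 applies with a smaller terminal term. It gives upper bounds arbitrarily close to $\sqrt{\rho\,\mathbb EY^2-1}<\chi_{\rm Euc}$.

3. **Scope.** We assume full feedback and give no convergence rate in $m$. Theorem 4.4 gives lower bounds only. We do not claim that Hedge attains $\chi_{\rm Ent}$.

## Appendix B: Related Work

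**Surplus against FTRL.** Assos, Dagan and Daskalakis [ADD24] solved the continuous-time problem for Hedge and showed that alternation gains order $\eta T$. The general-kernel setting, the passive/active split and the random-game model come from [SV26a], the closest work. Its sequels obtain surplus guarantees with pure actions [SV26b] and with noisy scores [SV26c].

Our cash-out step is the continuous-time optimum of [ADD24, SV26a], and is related to the selection mechanism of [SV26c]. The observation that pure actions expose variation hidden by a mixture appears in [SV26b]. The vertex argument used for parking adapts the rounding idea of Beck and Fiala [BF81].

**Choosing a learner.** Gatmiry, Schneider and Jegelka [GSJ24] compute regularizers that optimize worst-case regret up to constant factors. Arunachaleswaran, Collina and Schneider [ACS24] compare learners against strategic opponents at the linear scale. To our knowledge, surplus has not previously been minimized over regularizers.

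**Random games.** Berg and Engel [BE98] predicted the equilibrium profile by statistical-mechanics methods. Jonasson [Jon04] and Cosson and Massoulié [CM26] proved results on the support and the value. Zhou [Zho26] proved the profile for square games. Our proof of (T3) follows the same scheme of heavy coordinates, Lindeberg replacement and Gaussian comparison; see also [OT18]. We include it because we need rectangular games and $\ell_1$-approximate optimality.

## Appendix C: Details Omitted from Section 3.2 (Typical Games)

We show that, for each fixed $\varepsilon$, each property holds with probability tending to one. A diagonal choice of $\varepsilon$ then proves Lemma 3.2. Property (T1) is the standard bound for independent, bounded, centered entries [Ver18, Theorem 4.4.5].

### C.1 Proof of (T2)

Fix $I$ and $G$ with $|G|\ge|I|+\varepsilon m$, and normalize $d\in\mathbb R^I$ to be a unit vector. On (T1), the minimizing $\lambda$ satisfies $|\lambda|\le C/\sqrt\varepsilon$. Take $\gamma$-nets for $d$ and $\lambda$, with $O_\varepsilon((3/\gamma)^{|I|+1})$ pairs in total. A violation yields a pair with $\|(A^\top d-\lambda\mathbf 1)_G\|\le(C+2)\gamma\sqrt m$.

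For fixed $d$, the coordinates of $A^\top d$ are independent and log-concave with variance one. Their densities are therefore at most $1$. The probability of the last event is thus at most the volume of the ball, which is at most $(C_\varepsilon\gamma)^{|G|}$. The union over $I$, $G$ and the nets has probability at most $(C_\varepsilon')^m\gamma^{\varepsilon m-1}$. This tends to zero for small $\gamma$. ∎

### C.2 Proof of (T3)

We use Gordon's inequality in the form of [TOH15]. Let $U,W$ be compact sets and $\psi$ a continuous function. Let $\mathsf G,g,g'$ have independent standard normal entries. Then for every real $t$,
$$\mathbb P\Big(\min_{w\in W}\max_{u\in U}[u^\top \mathsf Gw+\psi(u,w)]<t\Big)\le2\,\mathbb P\Big(\min_{w\in W}\max_{u\in U}\big[\|w\|g^\top u-\|u\|g'^\top w+\psi(u,w)\big]\le t\Big).$$

Define
$$\kappa=\frac{s\sqrt{M_2(r)}}{\sqrt\alpha\,M_1(r)},\qquad\tilde A=A-\frac\kappa{\sqrt m}\mathbf 1\mathbf 1^\top,\qquad\hat Y=\frac{(g_1+s)_+}{\sqrt{M_2(s)}}.$$
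Let $\mathcal W(v)=W_2(\mathrm{law}(\sqrt m\,v),\|v\|\hat Y)$, which is $2$-Lipschitz in $v$. With $c_1=M_1(r)/(2\sqrt{M_2(r)})$, let
$$U_L=\{u\in\mathbb R_+^n:\|u\|=1,\ \|u\|_\infty\le L/\sqrt n,\ \|u\|_1\ge c_1\sqrt n\}.$$

**Claim.** *There is $c_0>0$ such that for every $\varepsilon>0$ there is $L$ with the following property. With probability tending to one, every unit vector $v\ge0$ satisfies*
$$\max_{u\in U_L}u^\top\tilde Av\ge\sqrt m\,\big(c_0\mathcal W(v)^2-\varepsilon\big).\tag{11}$$

*Proof.* **Step 1: Heavy coordinates.** Write $v=w+z$, where $z$ is the restriction of $v$ to $S=\{j:v_j>m^{-2/5}\}$. Then $|S|\le m^{4/5}$ and $\|z\|_1=o(\sqrt m)$. Fix $S$ and $z$, and set
$$W=\{w\ge0:\|w\|\le1,\ w_S=0,\ \|w\|_\infty\le m^{-2/5}\},$$
$$\mathcal F(A)=\min_{w\in W}\max_{u\in U_L}\Big[u^\top\tilde A(w+z)-c_0\sqrt m\,\mathcal W(w+z)^2\Big].$$
Let $A'$ be $A$ with the columns outside $S$ replaced by independent standard Gaussian columns. All estimates below are uniform in $S$ and $z$.

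**Step 2: Replacement.** Pass to $1/m$-nets of $U_L$ and $W$. Replace the minimum and maximum by their log-sum-exp versions at inverse temperature $\beta=m^{11/20}$. The expected error is $O(m\log m/\beta)=o(\sqrt m)$.

Each replaced entry has coefficient $u_iw_j=O(m^{-9/10})$. So the third derivative of the smoothed function in that entry is $O(\beta^2m^{-27/10})$. Swap the entries one at a time. Their first two moments agree, so Taylor's theorem bounds the total change in expectation by $O(\beta^2m^{-7/10})$. Hence $\mathbb E\mathcal F(A)=\mathbb E\mathcal F(A')+o(\sqrt m)$.

**Step 3: Comparison.** Apply Gordon's inequality to $\mathcal F(A')$, conditionally on the columns in $S$. In the auxiliary problem choose $u=\tilde u/\|\tilde u\|$, where
$$\tilde u_i=\min\{(g_i+r)_+,L'\}+\omega\,\mathbf 1\{g_i+r>1\}\operatorname{sign}((Az)_i),\qquad\omega=c_2\|z\|.$$
Here $c_2\in(0,1]$ is a small constant, and $L'\ge1$ is large in terms of $\varepsilon$.

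The variables $(Az)_i$ are i.i.d., symmetric and independent of $g$. Since $\mathbb E(Az)_i^4\le3\|z\|^4$, they satisfy $\mathbb E|(Az)_i|\ge\|z\|/\sqrt3$. By Chebyshev's inequality and (2), with probability tending to one, $u\in U_L$ for a suitable $L$ and
$$\frac{g^\top u}{\sqrt m}=\sqrt{M_2(s)}+O(\omega^2),\qquad\frac{\kappa\|u\|_1}{\sqrt m}=s+O(\omega^2),\qquad\frac{u^\top Az}{\sqrt m}\ge c_3\omega\|z\|.$$
These hold up to additive errors that can be made arbitrarily small by the choice of $L'$. The constant $c_3>0$ and the implied constants depend only on $\alpha$.

For small $c_2$, the auxiliary objective divided by $\sqrt m$ is therefore at least
$$\sqrt{M_2(s)}\,\|w\|-\frac{(g'+s\mathbf 1)_+^\top w}{\sqrt m}+c_4\|z\|^2-c_0\mathcal W(w+z)^2-\frac\varepsilon2,$$
with $c_4=c_4(\alpha)>0$.

Let $\hat v$ be the unit vector along $(g'+s\mathbf 1)_+$. In probability, $\|(g'+s\mathbf 1)_+\|^2/m\to M_2(s)$ and $\mathcal W(\hat v)\to0$. For $\|w\|\le1$,
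$$\|w\|-\hat v^\top w\ge\tfrac12\big\|w-\|w\|\hat v\big\|^2\ge\tfrac12\mathcal W(w)^2-o(1).$$
Also $\mathcal W(w+z)^2\le2\mathcal W(w)^2+8\|z\|^2$. Taking $c_0=\min\{\sqrt{M_2(s)}/4,\ c_4/8\}$, we conclude that $\mathbb P(\mathcal F(A')<-\varepsilon\sqrt m)\to0$.

**Step 4: Union bound.** The function $\mathcal F$ is $2$-Lipschitz in the Frobenius norm, and a uniform variable is a Lipschitz image of a Gaussian. So Gaussian concentration applies to both $A$ and $A'$. With Steps 2 and 3, it gives
$$\mathbb P(\mathcal F(A)<-4\varepsilon\sqrt m)\le e^{-\Omega(\varepsilon^2m)}.$$
There are $e^{o(m)}$ choices of $S$ and of $z$ in a $1/m$-net. A union bound and (T1) prove the claim, after renaming $\varepsilon$. ∎

**The value.** For $v=y^\star/\|y^\star\|$ and $u\geq 0$,
$$u^\top\tilde Av\le(\mathrm{Val}-\kappa/\sqrt m)\|u\|_1\|v\|_1 .$$
Suppose $\sqrt m\,\mathrm{Val}<\kappa$. Then (11) forces $\mathcal W(v)^2\le\varepsilon/c_0$, so $\|v\|_1\ge\frac12\sqrt m\,\mathbb E\hat Y$ for small $\varepsilon$. Using (11) again gives $\sqrt m\,\mathrm{Val}\ge\kappa-O(\varepsilon)$.

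For the game $-A^\top$, the parameters $s$ and $r$ are swapped. Put $\varrho=M_2(s)/M_0(s)$. The identity $sM_1(s)=M_2(s)-M_0(s)$ and (2) give
$$\kappa=\frac{\sqrt{M_0(s)}\,M_0(r)\,(\varrho^{1/2}-\varrho^{-1/2})}{M_1(s)M_1(r)}.$$
So the swap turns $\kappa$ into $-\sqrt\alpha\,\kappa$. The lower bound for $-A^\top$ is thus the matching upper bound for $A$, and $\sqrt m\,\mathrm{Val}\to\kappa$ in probability.

**The profile.** Let $\|(\bar Ay)_+\|_1\le\gamma\sqrt m$ and $v=y/\|y\|$. Since $\|y\|\ge m^{-1/2}$, the left side of (11) is at most $L\gamma m/\sqrt n+o(\sqrt m)$. Hence
$$c_0\mathcal W(v)^2\le\varepsilon+L\gamma/\sqrt\alpha+o(1).$$
This is arbitrarily small if we choose $\varepsilon$ and then $\gamma$. The vector $my$ is $\sqrt m\,v$ divided by its mean coordinate, and $Y=\hat Y/\mathbb E\hat Y$. This proves the first half of (T3). The second half is the same statement for $-A^\top$. ∎

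## Appendix D: Details Omitted from Section 3.3 (Shifted Entropies)

**Reduction to skewness.** The inequality $1/(1+x)\ge1-x$ for $x>-1$, together with $\mathbb EY=1$, gives
$$\mathbb E\psi_b(Y)\ge\mathbb E\psi_0(Y)+\frac b6\Big[3(\mathbb EY^2-1)-\rho(\mathbb EY^3-1)\Big].$$
Let $Z$ have the law of $\rho Y$ given $Y>0$, so that $\mathbb EZ=1$. Put $q=1-\rho$ and $\mu_3=\mathbb E(Z-1)^3$. The bracket equals $[q(1+q)-\mu_3]/\rho$. So Lemma 3.4 follows from
$$\mu_3<q(1+q)\qquad\text{for every }s\in\mathbb R.\tag{12}$$

**Moment facts.** Given $g+s>0$, the variable $g+s$ has density proportional to $e^{sx-x^2/2}$ on $(0,\infty)$. Its mean is
$$\mu(s)=M_1(s)/M_0(s)=s+\varphi(s)/\Phi(s).$$
Its variance and third cumulant are $\mu'(s)$ and $\mu''(s)$. Write $\mu=\mu(s)$, $\varphi=\varphi(s)$ and $f=\varphi/M_1(s)$. Differentiating gives
$$\operatorname{Var}Z=\mu^{-2}-f,\qquad\mu_3=f\,(1-\operatorname{Var}Z).\tag{13}$$

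We use two classical facts about a density on $(0,\infty)$.

- If it is log-concave, then its $k$th moment divided by $k!$ is log-concave in $k$ [BMP63]. Thus $\mathbb EZ^2\le2$ and $\mathbb EZ^3\le\frac32(\mathbb EZ^2)^2$. In particular, $\chi_{\rm Euc}^2\le\mathbb EZ^2\le2$.
- If it is nonincreasing, then it is a mixture of uniform laws on intervals $[0,a]$. Its second moment is therefore at least $\frac43$ times its squared mean.

The ratio $M_2/M_1$ is increasing, being the mean of the exponential family with density proportional to $xe^{sx-x^2/2}$. So for $x\ge0$,
$$\frac{\varphi(x)}{\mu(-x)}=\varphi(x)\Big(x+\frac{M_2(-x)}{M_1(-x)}\Big)\le x\varphi(x)+\varphi(0)\sqrt{\pi/2}\le\Phi(x).\tag{14}$$

**Case $s\le0$.** Here $Z$ has a nonincreasing density, so $\frac43\le\mathbb EZ^2\le2$. On this range, $\frac32(\mathbb EZ^2)^2\le5\,\mathbb EZ^2-4$, which gives $\mu_3\le2\operatorname{Var}Z$. By (13), $\mu_3\le2f/(2+f)$. By (14) with $x=-s$, $f\le q/\rho$. Therefore
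$$\mu_3\le\frac{2q}{2-q}<q(1+q).$$

**Case $s\ge0$.** By (13), inequality (12) reads $(f-q)(1+f+q)<f/\mu^2$. Since $f-q=M_1(-s)/\mu$, this is equivalent to
$$\mu\big[(1+q)M_1(s)+\varphi\big]<\frac{\varphi}{M_1(-s)}.\tag{15}$$
The left side equals
$$s^2(1-q^2)+s\varphi(3+2q)+\varphi^2\frac{2+q}{\rho}\ \le\ s^2+s\varphi(5-2\rho)+5\varphi^2 .$$
The truncated Gaussian with parameter $-s$ has a nonincreasing density. Together with (14), this shows that the right side of (15) equals
$$1+s^2+s\frac{M_2(-s)}{M_1(-s)}\ \ge\ 1+s^2+\frac43s\,\mu(-s)\ \ge\ 1+s^2+\frac{4s\varphi}{3\rho}.$$

Since $2\rho+4/(3\rho)\ge3$, it suffices to show that $2s\varphi+5\varphi^2<1$. We have $\varphi<\frac25(1+s^2)^{-1/2}$. With $v=s/\sqrt{1+s^2}$, this gives
$$2s\varphi+5\varphi^2<\tfrac45(1+v-v^2)\le1 .$$
This proves (12) and Lemma 3.4. ∎
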